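\documentclass[10pt,onecolumn,draftclsnofoot]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\Zset}{\mathcal{Z}}
\newcommand{\Kset}{\mathcal{K}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\Int}{\mathrm{Int}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{A Short Proof of the Finite-Horizon Approximation Theorem for Projected Dynamical Systems via Control Barrier Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\emph{Projected Dynamical Systems} (PDSs) and dynamics based on \emph{Control Barrier Functions} (CBFs) both keep a state in a set $\{h\geq0\}$ by choosing the admissible velocity nearest to a nominal one. Delimpaltadakis, Cort\'es and Heemels showed that, on a finite horizon, CBF-based trajectories confined to a compact set approach PDS trajectories as the CBF parameter tends to infinity. Their proof uses the perturbation theory of differential inclusions. We give a short, self-contained proof, based on one inequality: the chosen velocity is at least as near to the nominal one as any fixed admissible vector. Comparison with the zero vector gives compactness, and comparison with interior tangent vectors identifies the limit. For continuous vector fields and a continuously differentiable $h$ with $\nabla h\neq0$ on $\{h=0\}$, this yields uniform convergence along a subsequence. If the vector fields and $\nabla h$ are also locally Lipschitz, the whole sequence of trajectories from a given initial state converges. These hypotheses are weaker than the original ones.
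\end{abstract}

\section{Introduction}
\emph{Projected Dynamical Systems} (PDSs) model motion under a hard state constraint \cite{nagurney,hauswirth_pds}. The velocity is the point of the tangent cone of a set $\Sset$ that is nearest to a nominal vector field. Since this cone changes abruptly at the boundary of $\Sset$, the dynamics is discontinuous. Such systems arise in variational inequalities and constrained optimization, and as controllers in feedback with a plant \cite{hauswirth_aw}.

\emph{Control Barrier Functions} (CBFs) enforce the same constraint with a continuous vector field \cite{ames}. For $\Sset=\{h\geq0\}$, the tangent cone is replaced by the set of velocities along which $\dot h\geq-\alpha h$, where $\alpha>0$ is a parameter. We follow \cite{dch} in calling the result \emph{CBF-based dynamics}.

The main theorem of Delimpaltadakis, Cort\'es and Heemels \cite[Thm.~IV.1]{dch} links the two constructions. It considers CBF-based trajectories that remain in a compact set over a finite horizon, and shows that, as $\alpha\to\infty$, a subsequence converges uniformly to a PDS trajectory. When all data are locally Lipschitz, the whole sequence does. In this note, we derive the theorem directly from the two minimization problems that define the dynamics.

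\subsection*{Contributions}
We prove both statements of \cite[Thm.~IV.1]{dch} under weaker hypotheses (Thm.~\ref{thm:main}). The first needs only continuous vector fields and a continuously differentiable $h$ whose gradient does not vanish on $\{h=0\}$. The second needs the vector fields and $\nabla h$ to be locally Lipschitz as well.

The idea is to pass to the limit in the \emph{optimality} of the velocity, instead of in a formula or an inclusion for it. The zero vector always satisfies the CBF constraint on $\Sset$. This bounds the speed independently of $\alpha$, so a subsequence converges. A vector in the interior of the tangent cone at $x$ satisfies the CBF constraint near $x$ once $\alpha$ is large. Hence it cannot be nearer to the nominal field than the velocity of the limit curve is. That velocity is itself tangent, because the curve lies in $\Sset$, and so it is the projection.

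We also recover the companion result \cite[Thm.~IV.2]{dch} (Thm.~\ref{thm:confinement}): for compact $\Sset$, a finite-horizon bound on the PDS trajectories gives one on the CBF-based trajectories for large $\alpha$. There, we exclude finite escape explicitly (Remark~\ref{rem:escape}). The quantitative perturbation bound \cite[Prop.~IV.1]{dch} is a separate result, which we neither use nor reprove.

\subsection*{Related work}
The proof in \cite{dch} is the only earlier one that we know. It follows the strategy developed by Hauswirth, D\"orfler and Teel \cite{hauswirth_aw} for anti-windup approximations. Three lemmas on the behavior of $h$ near the boundary, building on \cite{dh}, show that the CBF-based field lies in a perturbation of a truncated normal-cone inclusion. This inclusion is shown to be well-posed, the robustness and graphical convergence theorems of \cite{gst} are applied, and equivalence and uniqueness theorems from \cite{hauswirth_pds,hauswirth_aw} lead back to the PDS. Our proof invokes none of these results. It also avoids the weak compactness argument for velocities or multipliers that underlies the usual limit theorems for differential inclusions.

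Allibhoy and Cort\'es \cite[Prop.~4.4]{allibhoy} proved, for gradient flows, that the CBF-based field converges pointwise to the projected one, since inactive constraints drop out for large $\alpha$. As noted in \cite{dch}, this alone does not give convergence of trajectories. Lemma~\ref{lem:test} below is a locally uniform counterpart of their observation, stated for admissible vectors instead of minimizers.

Our ingredients have classical precedents. Identifying a velocity as a minimal one by means of a norm bound that survives a limit is familiar from maximal monotone evolutions \cite{brezis} and from slow solutions in viability theory \cite{falcone,aubin}. Comparison with the zero vector is used to bound projected vector fields in \cite{hauswirth_pds}. Uniqueness for the PDS is known \cite{cornet,hauswirth_pds}, and we include the standard argument only to be self-contained. Our contribution is the observation that these elementary devices suffice for the CBF limit.

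\section{Preliminaries}
\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\ball$ for its closed unit ball, $d(x,A)$ for the distance from $x$ to a set $A$, and $\Int(A)$ for the interior of $A$. For a symmetric positive-definite matrix $P$, we set $\|x\|_P=\sqrt{x^\top Px}$. A function is \emph{$M$-Lipschitz} if it is Lipschitz with constant $M$. Time arguments are often suppressed.

\subsection{Variational Analysis}
\begin{definition}[Tangent Cone {\cite[Def.~6.1]{rw}}]\label{def:tangent}
Let $\Sset\subseteq\real^n$ be closed and $x\in\Sset$. The \emph{tangent cone} $T_\Sset(x)$ is the closed cone formed by all limits of quotients $(x_k-x)/s_k$, with $x_k\in\Sset$ and $s_k\downarrow0$.
\end{definition}
Suppose that $\Sset=\{h\geq0\}$, where $h$ is continuously differentiable and $\nabla h\neq0$ on $\{h=0\}$. Then
\begin{equation}\label{eq:cone}
T_\Sset(x)=\begin{cases}
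\real^n, & h(x)>0,\\
\{v\in\real^n\mid\nabla h(x)^\top v\geq0\}, & h(x)=0.
\end{cases}
\end{equation}
The first case is clear. In the second, a tangent vector $v$ satisfies $\nabla h(x)^\top v=\lim_k h(x_k)/s_k\geq0$. Conversely, $\nabla h(x)^\top v>0$ gives $x+sv\in\Sset$ for small $s>0$, and one takes the closure. In both cases, $T_\Sset(x)$ is the closure of its interior.

We also recall the projection of $w\in\real^n$ onto a half-space. For $c\in\real^n\setminus\{0\}$ and $b\in\real$,
\begin{equation}\label{eq:halfspace}
\argmin_{\mu:\;c^\top\mu+b\geq0}\|\mu-w\|_P
=w+\frac{\max(0,-c^\top w-b)}{\|c\|_{P^{-1}}^2}\,P^{-1}c.
\end{equation}

\subsection{Differential Equations}
A \emph{solution} of a differential equation on $[0,T]$ is an absolutely continuous function that satisfies it almost everywhere (a.e.). Besides calculus, including the a.e.\ differentiability of Lipschitz curves, we use three textbook facts (see, e.g., \cite{hartman}).
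\begin{itemize}
\item \emph{Arzel\`a--Ascoli:} a sequence of $M$-Lipschitz functions from $[0,T]$ to a compact set has a uniformly convergent subsequence.
\item \emph{Gr\"onwall:} if $V\geq0$ is absolutely continuous, $V(0)=0$, and $\dot V\leq\kappa V$ a.e.\ for a constant $\kappa$, then $V\equiv0$.
\item \emph{Peano} (only for Thm.~\ref{thm:confinement}): a continuous vector field on an open set has a solution from every point. Each solution has a maximal extension to an interval $[0,\omega)$, and if $\omega<\infty$, this extension lies in no compact subset of the open set.
\end{itemize}

\section{Background on Projected Dynamical Systems and Control Barrier Functions}
We work with the interconnections of \cite{dch}. A state $\zeta\in\real^m$ follows a vector field $g:\real^m\times\real^n\to\real^m$. A second state $\xi\in\real^n$ has the nominal vector field $f:\real^m\times\real^n\to\real^n$ and must remain in
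\begin{equation*}
\Sset=\{x\in\real^n\mid h(x)\geq0\}.
\end{equation*}
A symmetric positive-definite matrix $P\in\real^{n\times n}$ is fixed throughout.
\begin{assumption}\label{as:h}
The function $h:\real^n\to\real$ is continuously differentiable, and $\nabla h(x)\neq0$ whenever $h(x)=0$.
\end{assumption}
\begin{assumption}\label{as:fg}
The vector fields $f$ and $g$ are continuous.
\end{assumption}

\subsection{Projected Dynamical Systems}
The PDS is
\begin{equation}\label{eq:pds}
\dot\zeta=g(\zeta,\xi),\qquad
\dot\xi=\argmin_{\mu\in T_\Sset(\xi)}\|\mu-f(\zeta,\xi)\|_P,
\end{equation}
where solutions are required to satisfy $\xi(t)\in\Sset$ for all $t$. The minimizer exists and is unique, by \eqref{eq:cone}. System \eqref{eq:pds} is \cite[Eq.~(7)]{dch}, written componentwise.

\subsection{Control-Barrier-Function-based dynamics}
For $\alpha>0$, call a vector \emph{admissible} at $x$ if it belongs to
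\begin{equation*}
C_\alpha(x):=\{\mu\in\real^n\mid\nabla h(x)^\top\mu+\alpha h(x)\geq0\}.
\end{equation*}
The CBF-based dynamics \cite[Eq.~(10)]{dch} is
\begin{equation}\label{eq:cbf}
\dot\zeta=g(\zeta,\xi),\qquad
\dot\xi=\argmin_{\mu\in C_\alpha(\xi)}\|\mu-f(\zeta,\xi)\|_P.
\end{equation}
Its right-hand side is defined wherever the closed convex set $C_\alpha(\xi)$ is nonempty, and in particular for $\xi\in\Sset$.

\section{The relationship between PDSs and CBF-based dynamics}
Systems \eqref{eq:pds} and \eqref{eq:cbf} differ only in the set over which they minimize. We first compare these sets, and then state the convergence results. The theorems are proved in Section~\ref{sec:proofs}.

\subsection{Interior tangent vectors are eventually admissible}
\begin{lemma}\label{lem:test}
Let Assumption~\ref{as:h} hold, and let $x\in\Sset$.
\begin{enumerate}
\item $0\in C_\alpha(x)$ for every $\alpha>0$.
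\item For every $v\in\Int(T_\Sset(x))$, there are $a,r>0$ such that $v\in C_\alpha(y)$ for all $\alpha\geq a$ and all $y\in\Sset\cap(x+r\ball)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item 1 says that $h(x)\geq0$. For item 2, choose $a>0$ with $\nabla h(x)^\top v+ah(x)>0$. If $h(x)>0$, any large $a$ will do, and if $h(x)=0$, the first term is positive by \eqref{eq:cone}. By continuity, $\nabla h(y)^\top v+ah(y)>0$ for all $y$ in some ball $x+r\ball$. For $y\in\Sset$, increasing $a$ preserves this inequality.
\end{proof}

\subsection{Convergence of trajectories}
\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:h} and~\ref{as:fg} hold, let $\Kset\subseteq\real^m\times\Sset$ be compact, and let $T\in[0,\infty)$. For $i\in\mathbb{N}$, let $\phi_i:[0,T]\to\Kset$ solve \eqref{eq:cbf} with $\alpha=\alpha_i>0$. Suppose that $\alpha_i\to\infty$ and $\phi_i(0)\to(z_0,x_0)$.
\begin{enumerate}
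\item A subsequence of $\{\phi_i\}$ converges uniformly on $[0,T]$ to a solution $\phi$ of PDS \eqref{eq:pds} with $\phi(0)=(z_0,x_0)$.
\item If $f$, $g$ and $\nabla h$ are locally Lipschitz, then \eqref{eq:pds} has exactly one solution on $[0,T]$ starting at $(z_0,x_0)$, and the whole sequence $\{\phi_i\}$ converges to it uniformly on $[0,T]$.
\end{enumerate}
\end{theorem}

\begin{remark}
Taking $\Kset=\Zset\times\Sset$, with $\Zset$ and $\Sset$ compact, and $\phi_i(0)=(z_0,x_0)$ gives \cite[Thm.~IV.1]{dch}, where convergence is stated on compact subintervals of $[0,T)$. Three hypotheses made there are not needed: compactness of $\Sset$, the class-$\mathcal{K}_\infty$ bound on the distance to the boundary in terms of $h$, and the threshold $\alpha_i\geq\alpha_*$. Statement 1 also does without Lipschitz continuity of $f$ and $\nabla h$.\hfill$\blacksquare$
\end{remark}

Thm.~\ref{thm:main} presupposes that the CBF-based trajectories stay in one compact set. As in \cite[Thm.~IV.2]{dch}, this can be deduced from a bound on the PDS alone.

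\begin{theorem}\label{thm:confinement}
Let Assumptions~\ref{as:h} and~\ref{as:fg} hold, let $\Sset$ be compact, and let $T,\gamma>0$. Consider compact sets $\Zset',\Zset\subset\real^m$ with $\Zset'+\gamma\ball\subseteq\Zset$, and a compact set of initial conditions $\Kset_0\subseteq\Zset'\times\Sset$. Suppose that, for every $\tau\leq T$, every solution of \eqref{eq:pds} on $[0,\tau]$ starting in $\Kset_0$ stays in $\Zset'\times\Sset$. Then there is $\alpha'>0$ such that, for all $\alpha\geq\alpha'$ and $\tau\leq T$, every solution of \eqref{eq:cbf} on $[0,\tau]$ starting in $\Kset_0$ stays in $\Zset\times\Sset$ and extends to $[0,T]$. Hence Thm.~\ref{thm:main} applies to these solutions with $\Kset=\Zset\times\Sset$.
\end{theorem}

\begin{remark}\label{rem:escape}
The set $\Kset_0$ may be a single point or a product $\Zset_0\times\Sset$, as in \cite{dch}. The hypothesis there is phrased for PDS solutions defined on all of $[0,T]$. It agrees with ours whenever the PDS solutions from $\Kset_0$ can be continued up to time $T$. Some proviso of this kind is necessary. For $\dot\zeta=\zeta^2$, $\zeta(0)=1$ and $T=1$, a condition on solutions defined on all of $[0,T]$ is vacuous, while the CBF-based trajectories leave every compact set.\hfill$\blacksquare$
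\end{remark}

\section{An Example}
Omit $\zeta$, and take $n=1$, $h(x)=x$, $f\equiv-1$, $x_0=1$ and $T=2$. The PDS solution is $\xi(t)=\max(1-t,0)$. The CBF-based dynamics is $\dot\xi=\max(-1,-\alpha\xi)$, and for $\alpha\geq1$ its solution is
\begin{equation*}
\xi_\alpha(t)=\begin{cases}
1-t, & t\leq1-1/\alpha,\\
\alpha^{-1}e^{-\alpha(t-1)-1}, & t\geq1-1/\alpha.
\end{cases}
\end{equation*}
The error $\xi_\alpha-\xi$ is largest at $t=1$, where it equals $1/(e\alpha)$, in agreement with Thm.~\ref{thm:main}. The velocities do not converge uniformly: $\dot\xi_\alpha(1)=-1/e$ for all $\alpha\geq1$, whereas $\dot\xi$ jumps from $-1$ to $0$. For this reason, the proof below integrates over a short time interval before it lets $\alpha\to\infty$.

\section{Conclusion}
Under Assumptions~\ref{as:h} and~\ref{as:fg}, CBF-based trajectories that stay in a compact subset of $\real^m\times\Sset$ over a finite horizon have subsequential limits as $\alpha\to\infty$, and these limits solve the PDS. Both facts follow from comparing the CBF-based velocity with a constant admissible vector. Lipschitz continuity of the data serves only to make the PDS solution unique.

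\section{Technical results and proofs}\label{sec:proofs}
\subsection{Proof of Thm.~\ref{thm:main}}
\begin{proof}[Proof of Statement 1]
Write $\phi_i=(\zeta_i,\xi_i)$. By the definition of \eqref{eq:cbf}, at almost every time,
\begin{equation}\label{eq:optimal}
\|\dot\xi_i-f(\phi_i)\|_P\leq\|v-f(\phi_i)\|_P
\qquad\text{for all }v\in C_{\alpha_i}(\xi_i).
\end{equation}

\emph{Step 1: a limit exists.} By Lemma~\ref{lem:test}, we may take $v=0$ in \eqref{eq:optimal}, which gives $\|\dot\xi_i\|_P\leq2\|f(\phi_i)\|_P$. Since $f$ and $g$ are bounded on $\Kset$, all $\phi_i$ are $M$-Lipschitz, for some $M>0$ depending only on $f,g,P$ and $\Kset$. By Arzel\`a--Ascoli, after passing to a subsequence, $\phi_i$ converges uniformly to an $M$-Lipschitz function $\phi=(\zeta,\xi):[0,T]\to\Kset$ with $\phi(0)=(z_0,x_0)$. As $f$ and $g$ are uniformly continuous on $\Kset$, also $f(\phi_i)\to f(\phi)$ and $g(\phi_i)\to g(\phi)$ uniformly. Taking limits in $\zeta_i(t)=\zeta_i(0)+\int_0^tg(\phi_i)$ shows that $\dot\zeta=g(\phi)$.

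\emph{Step 2: the limit solves the PDS.} Fix $t\in(0,T)$ at which $\xi$ is differentiable; almost every $t$ qualifies. Put $x=\xi(t)$. Since $\xi$ takes values in $\Sset$, Def.~\ref{def:tangent} gives $\dot\xi(t)\in T_\Sset(x)$.

Let $v\in\Int(T_\Sset(x))$, take $a,r$ from Lemma~\ref{lem:test}, and let $0<s<\min(r/M,\,T-t)$. On $[t,t+s]$ we have $\|\xi-x\|\leq Ms<r$. Thus, for all large $i$, $\alpha_i\geq a$ and $\xi_i$ maps $[t,t+s]$ into $\Sset\cap(x+r\ball)$. For these $i$, the vector $v$ is admissible in \eqref{eq:optimal} throughout $[t,t+s]$, and integration gives
\begin{equation*}
\Big\|\xi_i(t+s)-\xi_i(t)-\int_t^{t+s}f(\phi_i)\Big\|_P
\leq\int_t^{t+s}\|v-f(\phi_i)\|_P.
\end{equation*}
Let $i\to\infty$, then divide by $s$ and let $s\downarrow0$. Since $f(\phi)$ is continuous, we obtain
\begin{equation}\label{eq:limit}
\|\dot\xi(t)-f(\phi(t))\|_P\leq\|v-f(\phi(t))\|_P.
\end{equation}
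As $T_\Sset(x)$ is the closure of its interior, \eqref{eq:limit} holds for every $v\in T_\Sset(x)$. So $\dot\xi(t)$ is the point of $T_\Sset(x)$ nearest to $f(\phi(t))$, which is \eqref{eq:pds}.
\end{proof}

\begin{proof}[Proof of Statement 2]
It suffices to prove uniqueness. Indeed, by Statement 1, every subsequence of $\{\phi_i\}$ then has a further subsequence converging uniformly to one and the same solution, so the whole sequence converges to it.

Let $\phi=(\zeta,\xi)$ and $\bar\phi=(\bar\zeta,\bar\xi)$ solve \eqref{eq:pds} on $[0,T]$ from the same point. Let $L$ be a Lipschitz constant of $\nabla h$ on a closed ball containing the ranges of $\xi$ and $\bar\xi$. By \eqref{eq:cone} and \eqref{eq:halfspace},
\begin{equation*}
P\big(\dot\xi-f(\phi)\big)=\lambda\nabla h(\xi)\quad\text{a.e.},
\end{equation*}
where $\lambda\geq0$, and $\lambda=0$ when $h(\xi)>0$. On the compact set of times at which $h(\xi)=0$, formula \eqref{eq:halfspace} expresses $\lambda$ as a continuous function, so $\lambda\leq\Lambda$ for some constant $\Lambda\geq0$. At those times, the mean value theorem gives
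\begin{equation*}
0\leq h(\bar\xi)-h(\xi)\leq\nabla h(\xi)^\top(\bar\xi-\xi)+L\|\xi-\bar\xi\|^2.
\end{equation*}
Therefore, a.e.\ on $[0,T]$,
\begin{equation*}
(\xi-\bar\xi)^\top P\big(\dot\xi-f(\phi)\big)\leq\Lambda L\|\xi-\bar\xi\|^2.
\end{equation*}
After enlarging $\Lambda$, the same holds with the two solutions exchanged. Adding the two inequalities, we find that $V:=\|\zeta-\bar\zeta\|^2+\|\xi-\bar\xi\|_P^2$ satisfies, a.e.,
\begin{equation*}
\tfrac12\dot V\leq(\zeta-\bar\zeta)^\top\big(g(\phi)-g(\bar\phi)\big)
+(\xi-\bar\xi)^\top P\big(f(\phi)-f(\bar\phi)\big)+2\Lambda L\|\xi-\bar\xi\|^2.
\end{equation*}
The right-hand side is at most a constant times $V$, because $f$ and $g$ are Lipschitz on a compact set containing both trajectories. Since $V(0)=0$, Gr\"onwall's inequality gives $\phi=\bar\phi$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:confinement}}
\begin{proof}
Along any solution of \eqref{eq:cbf}, the condition $\dot\xi\in C_\alpha(\xi)$ makes $e^{\alpha t}h(\xi(t))$ nondecreasing. Hence solutions starting in $\Kset_0$ keep $\xi$ in $\Sset$.

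Suppose that no $\alpha'$ confines them to $\Zset\times\Sset$. Then there are $\alpha_i\to\infty$ and corresponding solutions $\phi_i=(\zeta_i,\xi_i)$ from $\Kset_0$ such that $\zeta_i$ leaves $\Zset$ by time $T$. Let $t_i\leq T$ be the first time at which $d(\zeta_i,\Zset')=\gamma$. On $[0,t_i]$, the solution $\phi_i$ lies in $\Zset\times\Sset$. By Step 1 above, it is $M$-Lipschitz there, with $M>0$ independent of $i$. In particular, $t_i\geq\gamma/M$.

Pass to a subsequence along which $\phi_i(0)$ converges in $\Kset_0$ and $t_i\to t_*$, and put $\tau=t_*-\gamma/(2M)\in(0,T)$. For large $i$, we have $t_i>\tau$ and
\begin{equation*}
d(\zeta_i(\tau),\Zset')\geq\gamma-M(t_i-\tau)\longrightarrow\gamma/2.
\end{equation*}
Statement 1 of Thm.~\ref{thm:main}, applied on $[0,\tau]$, now gives a solution $(\zeta,\xi)$ of \eqref{eq:pds} from $\Kset_0$ with $d(\zeta(\tau),\Zset')\geq\gamma/2$. This contradicts the hypothesis, so the confinement holds for some $\alpha'$.

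It remains to extend solutions to $[0,T]$. The right-hand side of \eqref{eq:cbf} is continuous on the open set $\real^m\times U$, where $U=\{\nabla h\neq0\}\cup\{h>0\}\supseteq\Sset$. Where $\nabla h\neq0$, this follows from \eqref{eq:halfspace}. Near a point with $\nabla h=0$ and $h>0$, the vector $f$ is admissible, and so it is the minimizer. By Peano's theorem, each solution from $\Kset_0$ has a maximal extension to some $[0,\omega)$. If $\alpha\geq\alpha'$ and $\omega\leq T$, this extension would lie in the compact set $\Zset\times\Sset$, which is impossible. Hence $\omega>T$.
\end{proof}

\end{document}
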